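# A One-Induction Proof of the Convergence Time of Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider Simulated Annealing on a finite, strongly connected state graph of degree $d\ge 2$ and diameter $D$. Suppose no move raises the cost by more than $\Delta$ and the temperature never falls below a fixed $T>0$. Rajasekaran's theorem says that, for $k\ge1$, a global optimum is visited within $2k[d\exp(\Delta/T)]^D$ steps with probability at least $1-2^{-k}$, for every start state and every such schedule. We prove this, with the same constant, by one short induction on the number of steps. The proof also covers nonuniform generation of neighbors. It avoids the expected-time lemma of the original proof, which we show to be false as stated.

## 1 Introduction

### 1.1 Basic Ideas

Simulated Annealing (SA) [5] minimizes a cost function by a random walk that sometimes accepts moves to costlier states. If the temperature stays above a positive constant, every edge of the state graph is taken with probability at least some $q>0$. A walk at distance $r$ from an optimum therefore goes straight there with probability at least $q^r$.

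Our proof follows the complementary quantity $1-q^r$. It bounds the probability of missing the optimum in the next $D$ steps. When $q\le 1/2$, each step multiplies it, on average, by at most $1-q^D/2$. These two facts are the base case and the step of the induction.

### 1.2 Previous Work

The theorem is due to Rajasekaran [7, Theorems 3.1 and 3.2]. His proof bounds the expected time to reach an optimum by $q^{-D}$, applies Markov's inequality, and then runs an induction over blocks of time. The first of these steps counts an attempt to follow a path as one move, although it may take $D$ moves. Section 3 gives a four-state counterexample to the resulting lemma.

Two standard arguments repair the proof, but both weaken the theorem.

- One can charge $D$ steps to each attempt, as Doerr does for search heuristics [1, Theorem 5], following Droste, Jansen and Wegener. This gives a time of order $kDq^{-D}$.
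- One can compare the walk with the wait for $D$ consecutive heads of a coin with bias $q$. The mean wait is $q^{-1}+\dots+q^{-D}$, which is nearly $2q^{-D}$ when $q=1/2$. Markov's inequality, used as in [7], then gives $4k$ in place of $2k$.

The constant can be recovered by coupling the walk to the coin and estimating the recurrence for success runs (see [3, Chapter XIII] for the theory of runs). Our proof needs neither the coupling nor the recurrence.

The ingredients have precedents. Kötzing [6, Theorem 2.10] finds the mean wait for a run of heads with an exponential potential. Turning an average contraction into a tail bound is the multiplicative drift method of Doerr and Goldberg [2]; see also [4, Theorem 2]. Weights of the form $1-\eta^{2r}$, with $r$ a distance to an absorbing state, give a contraction in Tseng's work on Markov decision problems [8] (we cite this from memory).

Applied directly to $1-q^r$, the multiplicative drift theorem gives a failure probability of about $2e^{-k}$ when $q=1/2$ and $D$ is large. This is too weak for $k=1,2$. Starting the induction at time $D$ removes the extra factor.

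### 1.3 Contents of this paper

Section 2 fixes the model, and Section 3 proves both theorems of [7] on the convergence time of SA. No outside result is used. We know of no earlier complete proof with the stated constant. The results of [7] on Nested Annealing and random graphs are not treated here.

## 2 The Model

Let $G(V,E)$ be a finite, strongly connected directed graph of states, with cost function $C$. Write $N(i)$ for the set of out-neighbors of $i$, $D$ for the diameter of $G$, and

$$d=\max_i|N(i)|,\qquad \Delta=\max_{i\in V,\ j\in N(i)}\{C(j)-C(i)\}.$$

Cost changes around a cycle sum to zero, so $\Delta\ge0$.

In one *step* from state $i$ at temperature $\theta$, SA picks $j\in N(i)$ uniformly at random. It moves to $j$ with probability $\min\{1,\exp(-(C(j)-C(i))/\theta)\}$ and otherwise stays at $i$. A *schedule* is any rule for choosing the temperatures that keeps them at or above a fixed $T>0$. It may depend on the history of the run.

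Let $\tau$ be the number of steps until a state of minimum cost is first visited. As in [7], SA *converges in time* $s$ if $\tau\le s$. Let $r(x)\le D$ be the distance from $x$ to a nearest state of minimum cost.

**Degree one.** We assume $d\ge2$. In [7], neighbors are states that differ slightly in one parameter, so the relation is symmetric. Then $d\le 1$ leaves at most two states, so $\tau\le1$ and the theorem is trivial. If one-way edges are allowed, the assumption is necessary. On a directed 4-cycle with costs $0,1,1,1$ and $T=30$, one start state has $\tau=3$, while the bound for $k=1$ is $2e^{0.1}<3$.

**Signs.** In [7], cost differences are printed with the opposite sign, both in the acceptance rule and in $\Delta$. Fact 3.1 below holds under either convention, and it is the only property of the acceptance rule that the induction uses.

## 3 Convergence of SA

Put $q=\frac1d\exp(-\Delta/T)$, so that $q\le 1/2$. A given neighbor is proposed with probability at least $1/d$ and accepted with probability at least $\exp(-\Delta/T)$. This gives the following.

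**Fact 3.1** *Whatever the history, the next step takes SA to any given neighbor of its current state with probability at least $q$.*

**Theorem 3.1** *Let $d\ge2$ and $k\ge1$. For every start state and every schedule with temperatures at least $T$, SA converges in time $2k[d\exp(\Delta/T)]^D$ with probability at least $1-2^{-k}$.*

**Proof.** Let $\varepsilon=q^D$. We show by induction on $t\ge0$, for all start states $x$ and all schedules at once, that

$$\mathrm{Prob}[\tau>D+t]\ \le\ \bigl(1-q^{r(x)}\bigr)(1-\varepsilon/2)^t. \tag{1}$$

Write $r=r(x)$. If $r=0$, both sides vanish, so let $r\ge1$.

*Base case.* The first $r\le D$ steps follow a fixed shortest path to an optimum with probability at least $q^r$. This is (1) for $t=0$.

*Induction step.* Let $Y$ be the state after one step. Then $r(Y)=r-1$ with probability at least $q$, and $r(Y)\le D$ always. Since $1-q\ge1/2$,

$$\mathrm E\bigl[1-q^{r(Y)}\bigr]\ \le\ 1-q\cdot q^{r-1}-(1-q)\varepsilon\ \le\ (1-q^r)(1-\varepsilon/2).$$

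Given the first step, the rest of the run is a run of SA from $Y$ under some schedule. Apply (1) to it and average over the first step. This gives (1) for $t+1$.

Now let $n=\lfloor 2k/\varepsilon\rfloor$. We have $D\varepsilon\le D2^{-D}\le1/2$, so $n\ge D$. Take $t=n-D$ in (1), and use $1-q^{r(x)}\le1-\varepsilon/2$ and $n+1>2k/\varepsilon$:

$$\mathrm{Prob}[\tau>2k/\varepsilon]\ \le\ (1-\varepsilon/2)^{\,n+1-D}\ \le\ e^{-k+D\varepsilon/2}\ \le\ e^{-3k/4}\ \le\ 2^{-k}.\qquad\square$$

Letting $k\to\infty$, or taking $k=|V|$, gives the consequences drawn in [7].

**Corollary 3.1** *Under the hypotheses of Theorem 3.1, SA visits an optimum with probability 1. If $\Delta$, $T$ and $d$ are constants and $D=O(\log|V|)$, it does so in time polynomial in $|V|$ with probability at least $1-2^{-|V|}$.*

Next, suppose each state proposes its neighbors according to some distribution, not necessarily uniform. Let $p>0$ be the smallest of all these proposal probabilities.

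**Theorem 3.2** *Let $d\ge2$ and $k\ge1$. For every start state and every schedule with temperatures at least $T$, this version of SA converges in time $2k\bigl[\frac1p\exp(\Delta/T)\bigr]^D$ with probability at least $1-2^{-k}$.*

**Proof.** Fact 3.1 holds with $q=p\exp(-\Delta/T)$. Some state has at least two neighbors, so $q\le p\le1/2$. The proof of Theorem 3.1 used nothing else about $q$. $\square$

**An Example.** Lemma 3.1 of [7] asserts that $\mathrm E[\tau]\le[d\exp(\Delta/T)]^D$. Take the undirected path on the states $0,1,2,3$, with costs $0,1,1,1$ and constant temperature $T=30$. Here $d=2$, $D=3$ and $\Delta=1$. Every proposal is accepted until state $0$ is reached, so the expected times $h_i$ from state $i$ satisfy

$$h_1=1+\tfrac12h_2,\qquad h_2=1+\tfrac12(h_1+h_3),\qquad h_3=1+h_2.$$

Hence $h_3=9$, which exceeds the asserted bound $8e^{0.1}<8.85$. With the signs printed in [7], the move from $1$ to $0$ is sometimes refused, and $h_3$ is larger still.

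## 4 Conclusions

Rajasekaran's time bound holds with its original constant, although the lemma from which it was derived fails. The bound follows from inequality (1), which needs one shortest path for its base case and one step of the walk for its induction step. The same proof applies to any search process that stays within distance $D$ of its target and, whatever its history, moves one unit closer with probability at least $q$, where $0<q\le1/2$.
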